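# A Short Proof of Convergence for Minimizing Convex Functions Over a Simplex

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Saunders and Crawford minimize a function over the ordered vectors of Euclidean $n$-space by shifting blocks of consecutive coordinates in turn. They proved that the iteration converges to the minimum from any ordered starting vector, provided the function is strictly convex, continuously differentiable, and has bounded level sets there. We give a short, self-contained proof under the same hypotheses. It consists of two upper bounds on the height of the function above a tangent plane. The first shows that the steps tend to zero, and the second that the iterates tend to the minimum.

## 1. INTRODUCTION

Estimation under order restrictions [1] leads to the problem of minimizing a convex function $f$ over the unbounded simplex

$$S=\{(x_1,\dots,x_n)\in\mathbb R^n : x_1\le x_2\le\cdots\le x_n\}.$$

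When $f$ is a sum of convex functions of the separate coordinates, max–min formulas give the solution. For functions without this structure, Warga [10] studied minimization in one coordinate at a time. On $S$ that method can stall where neighboring coordinates are equal.

Saunders and Crawford [8] therefore shift every block of consecutive coordinates in turn. Their main result (Theorem 5 of [8]) is that this procedure converges to the minimum under conditions 1° and 2° below. Their proof has three parts. They show that each one-dimensional minimizer depends continuously on the starting point. They show that the minimum is the only fixed point of a sweep, by splitting the indices into runs of equal coordinates and estimating the resulting sums. They then pass to a limit point of the iterates.

The closest other arguments known to us are those for block coordinate descent, such as Bertsekas [2, Proposition 2.7.1] and Tseng [9]. Those theorems require constraints that separate over the blocks, so they do not cover this procedure as stated. Their proofs show by a subsequence argument that successive iterates draw together, and then verify optimality conditions at a limit point. For the first step see also Ortega and Rheinboldt [7, Chapter 14] and Cristofari [5, Proposition 4].

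We keep that two-step plan, but each step becomes one inequality for the same quantity. The simplification comes from noticing that the $n$ blocks ending at the last coordinate suffice. Each of them changes just one of the differences $x_j-x_{j-1}$, and we compare the result with replacing that difference by its value at the minimum. This comparison point always lies in $S$, so it never matters which coordinates are equal. The proof needs no continuity of the iteration operator, no characterization of its fixed points, and no division into cases.

The tools are old. The description of $S$ by successive differences is standard in order-restricted inference. The quantity we estimate is Bregman's distance [3], and our Lemma 2 is an elementary case of the property called sequential consistency (see [4]). Our two inequalities are qualitative counterparts of the "sufficient descent" and "cost-to-go" estimates used to obtain rates for Lipschitz gradients, as in Hong, Wang, Razaviyayn and Luo [6]. What we contribute is the short proof obtained by combining these ideas. No result from these works or from [8] is assumed.

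## 2. THE ITERATION OPERATOR

The hypotheses are those of [8].

**1°** The function $f$ is strictly convex on $S$, and its partial derivatives exist and are continuous on $S$.

**2°** For every real $c$, the set $\{\alpha\in S: f(\alpha)\le c\}$ is bounded.

As usual, 1° implies that $f$ is continuous on $S$, and that for $\alpha,\beta\in S$ its derivative at $\alpha$ in the direction $\beta-\alpha$ is $\nabla f(\alpha)\cdot(\beta-\alpha)$. (The usual mean value argument stays inside $S$ if the coordinates that must rise are changed from right to left, and then the others from left to right.) The sets in 2° are thus compact, and $f$ has exactly one minimizer on each nonempty closed convex subset of $S$. We write $\mu$ for the minimizer on $S$ itself.

Let $\delta_1,\dots,\delta_n$ be the coordinate unit vectors. For $\alpha\in S$ and $1\le j\le k\le n$, let $A_{jk}(\alpha)$ be the minimizer of $f$ among the points of $S$ on the line

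$$\{\alpha+x(\delta_j+\cdots+\delta_k): x\in\mathbb R\}. \tag{2.1}$$

The operator of [8] is the composition

$$B=A_n\cdots A_2A_1,\qquad\text{where}\quad A_r=A_{n+1-r,\,n}\cdots A_{2,\,r+1}A_{1,\,r}.$$

It has $N=n(n+1)/2$ factors, one for each pair $j\le k$.

Since $f$ cannot decrease along the segment from $A_{jk}(\alpha)$ to another point of $S$ on the line (2.1), we have

$$\nabla f(\gamma)\cdot(\beta-\gamma)\ge0\quad\text{whenever } \gamma=A_{jk}(\alpha)\text{ and }\beta\in S\text{ lies on (2.1).} \tag{2.2}$$

For a vector $v$, write $\Delta v_1=v_1$ and $\Delta v_j=v_j-v_{j-1}$ for $j\ge2$. Thus $v\in S$ if and only if $\Delta v_j\ge0$ for all $j\ge2$. Put $\tau_j=\delta_j+\cdots+\delta_n$, and define continuous functions on $S$ by

$$g_j(\gamma)=(\Delta\mu_j-\Delta\gamma_j)\,\nabla f(\gamma)\cdot\tau_j,\qquad j=1,\dots,n.$$

**LEMMA 1:** *For every $\gamma\in S$,*

$$\nabla f(\gamma)\cdot(\mu-\gamma)=\sum_{j=1}^n g_j(\gamma).$$

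*If $\gamma$ is a value of $A_{jn}$, then $g_j(\gamma)\ge0$.*

**PROOF:** The identity follows from $\mu-\gamma=\sum_j(\Delta\mu_j-\Delta\gamma_j)\tau_j$. The point $\beta=\gamma+(\Delta\mu_j-\Delta\gamma_j)\tau_j$ has the same differences as $\gamma$, except that the $j$th is $\Delta\mu_j$. Hence $\beta\in S$, and (2.2) with $k=n$ gives $g_j(\gamma)\ge0$. ∎

## 3. PROOF OF CONVERGENCE

For $\gamma,\beta\in S$, the height of $f$ at $\beta$ above its tangent plane at $\gamma$ is

$$E(\gamma,\beta)=f(\beta)-f(\gamma)-\nabla f(\gamma)\cdot(\beta-\gamma).$$

By 1°, the function $E$ is continuous, and it is positive for $\gamma\ne\beta$, since then

$$\nabla f(\gamma)\cdot(\beta-\gamma)\le 2\left[f\!\left(\tfrac{\gamma+\beta}{2}\right)-f(\gamma)\right]<f(\beta)-f(\gamma).$$

**LEMMA 2:** *If $\gamma^m$ and $\beta^m$ lie in a compact set $K\subset S$ and $E(\gamma^m,\beta^m)\to0$, then $\gamma^m-\beta^m\to0$.*

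**PROOF:** For each $\varepsilon>0$, the function $E$ has a positive lower bound on the compact set $\{(\gamma,\beta)\in K\times K:|\gamma-\beta|\ge\varepsilon\}$. Only finitely many of the pairs $(\gamma^m,\beta^m)$ can therefore belong to that set. ∎

**THEOREM:** *If $f$ satisfies 1° and 2°, then $B^r(\alpha)\to\mu$ as $r\to\infty$, for every $\alpha\in S$.*

**PROOF:** Let $\alpha^0=\alpha,\alpha^1,\alpha^2,\dots$ be the points obtained by applying the factors of $B$ one at a time, cyclically, so that $B^r(\alpha)=\alpha^{rN}$. The values $f(\alpha^m)$ are nonincreasing and at least $f(\mu)$, so they converge. The point $\mu$ and all the $\alpha^m$ lie in the compact set $K=\{\beta\in S:f(\beta)\le f(\alpha)\}$.

By (2.2) with $\gamma=\alpha^{m+1}$ and $\beta=\alpha^m$,

$$0\le E(\alpha^{m+1},\alpha^m)\le f(\alpha^m)-f(\alpha^{m+1}). \tag{3.1}$$

The right side tends to zero, so $\alpha^{m+1}-\alpha^m\to0$ by Lemma 2.

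Next, by $f(\mu)\le f(\alpha^m)$ and Lemma 1,

$$0\le E(\alpha^m,\mu)\le-\sum_{j=1}^n g_j(\alpha^m). \tag{3.2}$$

For each $j$, one of the points $\alpha^{m+1},\dots,\alpha^{m+N}$ is a value of $A_{jn}$, and $g_j\ge0$ there. The distance from that point to $\alpha^m$ tends to zero, and $g_j$ is uniformly continuous on $K$. Hence $\liminf_m g_j(\alpha^m)\ge0$. Now (3.2) gives $E(\alpha^m,\mu)\to0$, so $\alpha^m\to\mu$ by Lemma 2. ∎

**REMARK:** Theorems 3 and 4 of [8], which together say that $\mu$ is the only fixed point of $B$, now follow at once. We have $B(\mu)=\mu$ because $B$ does not increase $f$, and any fixed point $\alpha$ satisfies $\alpha=\lim B^r(\alpha)=\mu$.

The order of the factors played no part in the proof. Under 1° and 2°, the same argument applies to any sequence of exact minimizations along lines within $S$, provided that, for some fixed $N$, every $N$ consecutive steps include each of $A_{1n},\dots,A_{nn}$.
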